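# Policy Gradient Estimation without the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the standard policy gradient estimators grows linearly with the episode length $H$, even when the total reward is at most one and there are only a few states. Sample complexity bounds for policy gradient methods are accordingly polynomial in $H$, whereas those for model-based methods are not.

We show that in a Markov decision process with $S$ states, the minimax mean squared error for estimating the policy gradient from $n$ episodes is $\Theta(\min\{H,S^2\}/n)$. The horizon-independent rate is attained by one change to REINFORCE: subtract from each score the score of the action last taken in the same state. The estimator needs no critic, model or tuning. Its bias is $O(1/n)$, and we prove that no unbiased estimator is horizon-free. The same idea removes the bias–variance parameter from average-reward gradient estimation. It also yields a softmax policy gradient method that finds an $\varepsilon$-optimal policy from a single start state in $\mathrm{poly}(S,A)\,\tilde O(\varepsilon^{-2}+\varepsilon^{-1}\log H)$ episodes, where $A$ is the number of actions.

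## 1 Introduction

Policy gradient methods improve a parameterized policy by correlating the scores of its actions with the rewards that follow [9, 23, 26]. They are widely used because they require no model. Many of their applications involve long episodes, either because the goal is far away or because decisions are made at high frequency. We scale returns to $[0,1]$ throughout, so any dependence on the horizon $H$ comes from the length of an episode and not from the size of its reward.

**Variance of score-function estimators.** REINFORCE adds up about $H$ scores and has variance of order $H$. Munos [19] showed that this variance diverges when the time step of a control problem is refined, and gave a remedy for deterministic dynamics. Baselines and control variates [7, 10] lower the variance while keeping the estimator unbiased. Other methods discount the eligibility trace [4], hold actions for several steps [21], or learn critics and density ratios [8, 14]. Each of these introduces a tuning problem, a different policy class, or a second estimation problem. We know of no estimator whose finite-sample error has been bounded uniformly in $H$ for a general unknown finite Markov decision process (MDP).

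**Horizon-free learning and policy gradient.** Jiang and Agarwal [12] asked whether long horizons make reinforcement learning statistically harder. For tabular problems, a logarithmic dependence on $H$ suffices [24, 29], and even that can be removed [30]. These algorithms store transitions and plan with them. Guarantees for policy gradient methods have remained polynomial in $H$ [1, 2, 27]. For example, the recent variance-reduced bound of [5] is $\tilde O((\chi^2H+\chi^3H^2)/\varepsilon^2)$ episodes in our scaling, where $\chi$ is a gradient-domination constant. We therefore ask:

> *Must the cost of estimating and following a policy gradient grow polynomially with the horizon?*

**Our work.** For finite state spaces the answer is no.

- **The minimax rate of gradient estimation.** For any policy parameterization with bounded scores, our estimator has mean squared error $O(S^2/n)$, whatever the horizon (Theorem 3.2). Together with REINFORCE, it attains the optimal rate $\min\{H,S^2\}/n$. Knowing the exact critic would not improve this rate (Theorem 3.3).
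- **Why the classical remedies fail.** Every unbiased estimator has worst-case variance $\Omega(H/n^2)$, already with two states. Every estimator that ignores the states needs $\Omega(H)$ episodes (Theorem 3.3).
- **Continuing tasks.** From $N$ steps of a chain with mixing time $\tau$, we estimate the average-reward gradient with mean squared error $O(S^2\tau/N)$, without knowing $\tau$ (Theorem 3.4).
- **Horizon-free optimization.** Gradient ascent reaches an approximate stationary point in a number of episodes independent of $H$ (Theorem 4.1). With a barrier on visit counts, softmax policy gradient reaches an $\varepsilon$-optimal policy at the rate $\varepsilon^{-2}$, with logarithmic dependence on $H$ (Theorems 4.2 and 4.3).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. The letters $c,C,C_0$ denote positive absolute constants. The notation $\tilde O$ hides logarithms of $S,A,1/\varepsilon,1/\delta$ and $\log H$.

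## 2 Problem Formulation

Consider an MDP with a set $\mathcal S$ of $S$ states and a set $\mathcal A$ of $A\ge2$ actions. An episode starts at $s_1\sim\mu$. At step $t$ the agent chooses $a_t$. It then observes a reward $r_t\ge0$ and a next state, drawn from an unknown law that depends only on $(s_t,a_t)$. The episode ends after $T$ steps, on reaching a terminal state outside $\mathcal S$. We allow $\mu$ to have mass less than one, with the remainder standing for empty episodes.

Let $G_t=\sum_{u=t}^Tr_u$ and $G=G_1$. For a policy $\pi$, let $J(\pi)=\mathbb E_\pi G$, and let $V^\pi,Q^\pi$ be its value functions. Let $x_\pi(s,a)$ be the expected number of visits to $(s,a)$, and put $x_\pi(s)=\sum_ax_\pi(s,a)$. The optimal value is $J^*$.

**Assumption 1.** Under every policy and from every state, $G\le1$ almost surely and $\mathbb ET\le H$.

A discounted problem with rewards in $[0,1]$ fits with $H=1/(1-\gamma)$: stop with probability $1-\gamma$ after each step and keep only the last reward. A terminating finite-state continuous-time problem, discretized with step $h$, has fixed $S$ and $H$ of order $1/h$.

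**Assumption 2.** The probabilities $\pi_\theta(a|s)$ are positive and continuously differentiable in $\theta\in\mathbb R^d$. The scores $\psi(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ satisfy $|\psi(s,a)-\psi(s,a')|\le B$ for all $\theta,s,a,a'$.

Scores have mean zero in each state, so $|\psi|\le B$ as well. The *softmax* policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ satisfies Assumption 2 with $B=\sqrt2$. We write $J(\theta)$, $V$ and $x_\theta$ for the quantities associated with $\pi_\theta$.

The policy gradient theorem [23, 26] states that

$$
\nabla J=\mathbb E\Big[G\sum_{t=1}^T\psi(s_t,a_t)\Big]=\sum_sg_s,\qquad g_s:=\mathbb E\Big[\sum_{t:\,s_t=s}\psi(s,a_t)G_t\Big].\tag{2.1}
$$

The scores are martingale differences. Averaging the first expression over $n$ episodes, as REINFORCE does, therefore gives mean squared error at most $B^2H/n$.

## 3 Main Theoretical Results

### 3.1 A Differenced Policy Gradient Formula

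Keep a table $\sigma:\mathcal S\to\mathcal A$ of the action most recently taken in each state. The table is initialized arbitrarily and is **not reset between episodes**. At step $t$, read $a_t^-=\sigma(s_t)$ and then set $\sigma(s_t)\leftarrow a_t$. The *differenced estimator* of an episode is

$$
\hat g=\sum_{t=1}^T\big(\psi(s_t,a_t)-\psi(s_t,a_t^-)\big)G_t.\tag{3.1}
$$

Compared with REINFORCE, it stores $S$ actions and evaluates one more score per step. Let $\hat g_s$ be the part of (3.1) with $s_t=s$, and let $E_s$ be the event that the episode visits $s$.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold, and let an episode of $\pi_\theta$ change the table from $\sigma$ to $\sigma'$. For every state $s$,*

$$
|\hat g_s|\le BG\,\mathbf 1_{E_s},\qquad 
\mathbb E\Big[\hat g_s-V(s)\big(\psi(s,\sigma'(s))-\psi(s,\sigma(s))\big)\,\Big|\,\sigma\Big]=g_s.
$$

Thus the contribution of a state is bounded however often the state is visited. Its bias is a difference that telescopes across episodes.

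**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Let $\bar g_n$ be the average of (3.1) over $n$ episodes of $\pi_\theta$, from any initial table. Then*

$$
\|\bar g_n-\nabla J\|_2\le\frac{3B}{\sqrt n}\sum_s\|G\mathbf 1_{E_s}\|_2.\tag{3.2}
$$

*In particular, the mean squared error is at most $9B^2S^2/n$. The bias is at most $BS/n$. For the softmax policy,*

$$
\mathbb E|\bar g_n-\nabla J|^2\le 18\,S\,\mathbb E[G^2]/n.\tag{3.3}
$$

*Bounds (3.2) and (3.3) do not need $G\le1$. They hold for any nonnegative square-integrable rewards.*

**Remark 1 (Martingale interpretation).** The process $V(s_t)+\sum_{u<t}r_u$ is a martingale. The advantage of $a_t$ is therefore the conditional mean of the temporal-difference errors summed from $t$ to a later stopping time. Cheng, Guo and Zhang [8] use the telescoping of such sums, over windows of fixed physical length, to keep the variance of critic updates bounded as the time step vanishes. Our windows end at the next visit to $s_t$. The values at the two ends then coincide, and no critic is needed.

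**Remark 2 (Related constructions).** Remembering only the latest action in each state is the idea behind the replacing traces of Singh and Sutton [22]. Wheeler and Narendra [25] credit an action with the reward collected before the next visit to its state. Regenerative estimators [9, 17] cut the trace at one fixed state. Cheikhi and Russo [6] bound the error of advantage estimates by the time that trajectories take to cross. These works do not bound the gradient error uniformly in the horizon.

### 3.2 The Minimax Rate and the Price of Unbiasedness

The lower bounds need only a one-parameter policy. Take $\mathcal A=\{-1,1\}$ and $\pi_\theta(a|s)\propto e^{\theta a/2}$, so that $B=1$. The task is to estimate $J'(0)$ from $n$ episodes of $\pi_0$.

**Theorem 3.3.** *Let $S\ge3$, $H\ge4$ and $n\ge1$. All MDPs below satisfy Assumption 1.*

1. *Every estimator has mean squared error at least $c\min\{H,S^2\}/n$ on some MDP with at most $S$ states. This holds even if the estimator is given $Q^{\pi_0}$.*
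2. *Every estimator that is unbiased on all two-state MDPs has variance at least $H/(220n^2)$ on one of them.*
3. *If $n\le H/8$, every estimator that sees only actions, scores and rewards has mean squared error at least $1/1024$ on some two-state MDP.*

Part 1, Theorem 3.2 and the REINFORCE bound give the minimax rate $\Theta(\min\{H,S^2\}/n)$. The horizon stops mattering once it exceeds $S^2$, and below that threshold REINFORCE is already optimal in order.

Part 2 with $n=1$ shows that an average of independent unbiased per-episode estimates has worst-case variance $\Omega(H/n)$. This covers every fixed baseline and control variate. By parts 2 and 3, both the bias of (3.1) and its use of the states are necessary.

### 3.3 Continuing Tasks

In this subsection only, there is no terminal state and $r_t\in[0,1]$. Let $P$ be the transition matrix of $\pi_\theta$. Let $\tau\ge1$ be an integer such that any two rows of $P^\tau$ are within total variation distance $1/2$. Denote the average reward by $\rho(\theta)$.

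Let $\sigma_t$ be the table after step $t$. From $N$ steps with mean reward $\bar r$, form

$$
\hat g^{\rm avg}=\frac1N\sum_{t=1}^N(r_t-\bar r)\,e_t,\qquad e_t=\sum_s\psi(s,\sigma_t(s)).
$$

**Theorem 3.4.** *Under Assumption 2, from any initial state and table,*

$$
\mathbb E|\hat g^{\rm avg}-\nabla\rho|^2\le150\,B^2S^2\tau/N.
$$

The GPOMDP estimator [4] discounts its trace, and the discount must be matched to the mixing time to balance bias against variance. The trace $e_t$ stays bounded with no discount and no designated recurrent state.

## 4 Algorithm Design and Analysis

### 4.1 Gradient Ascent for General Policies

The horizon enters the usual analyses through both the variance and the smoothness constant. It can be removed from the smoothness constant too.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $\log\pi_\theta(a|s)$ be twice continuously differentiable with Hessian norm at most $B_2$. Then $\|\nabla^2J\|\le L:=S^2B^2/4+SB_2$. The iterates $\theta_{k+1}=\theta_k+\bar g_n/L$, each computed from $n$ fresh episodes, satisfy*

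$$
\frac1K\sum_{k=0}^{K-1}\mathbb E|\nabla J(\theta_k)|^2\le\frac{2L}K+\frac{9B^2S^2}n.
$$

### 4.2 Algorithm Design

We now use the softmax policy and seek global optimality. Without regularization, even exact gradient ascent can take exponential time [16]. We first assume, as in [2], that $\mu(s)\ge\mu_{\min}>0$ for all $s$. Theorem 4.3 removes this assumption.

**Barrier on visit counts.** Put $M=SA$ and $\varepsilon_j=2^{-j}$. Stage $j$ of the algorithm ascends

$$
F_j(\theta)=\frac M{\varepsilon_j}J(\theta)+\sum_{s,a}\log x_\theta(s,a).
$$

Logarithmic barriers on occupancy measures appear in [15], and policy gradients for concave functions of the occupancy appear in [28]. Halving $\varepsilon_j$ is the usual path-following schedule of interior-point methods.

**Gradient of the barrier.** The barrier equals $\sum_{s,a}\log\pi_\theta(a|s)+A\sum_s\log x_\theta(s)$. The first sum has gradient $(1-A\pi_\theta(a|s))_{s,a}$. The gradient of the second is the policy gradient for the reward $A/x_\theta(s)$, held fixed, so (3.1) applies to it.

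**Algorithm 1 (Differenced policy gradient).** The inputs are $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\mu_{\min}$. Start from $\theta=0$. For stages $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil$, put
$$n_j=\big\lceil C_0SM^2(\varepsilon_j^{-2}+1/\mu_{\min})\big\rceil$$
and repeat the following for $i=1,2,\dots$

1. Form $\lceil8\log(4i^2(j+1)^2/\delta)\rceil$ candidates, each as follows.
   - Run $n_j$ episodes. Let $\hat x(s)$ be the larger of $\mu_{\min}$ and the average number of visits to $s$.
   - Run $n_j$ further episodes, and average (3.1) with the rewards $Mr_t/\varepsilon_j+A/\hat x(s_t)$.
   - Add the vector $(1-A\pi_\theta(a|s))_{s,a}$.
2. Let $\tilde g$ be the candidate that is the center of the smallest ball containing more than half of the candidates. This is the median rule of [11].
3. If $|\tilde g|\le3/8$, end the stage. Otherwise set $\theta\leftarrow\theta+\tilde g/(20SM)$.

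After the last stage, output $\pi_\theta$.

### 4.3 Analysis of Global Convergence

Algorithm 1 is on-policy and does not take $H$ as an input.

**Theorem 4.2.** *Let Assumption 1 hold, let $\mu(s)\ge\mu_{\min}$ for all $s$, and put $\ell=\log\frac{eHA}{\varepsilon\mu_{\min}}$. If $C_0$ is large enough, then with probability at least $1-\delta$ Algorithm 1 outputs a policy with $J^*-J(\theta)\le\varepsilon$. It uses at most $CS^3A^2\ell$ updates and at most*

$$
CS^6A^4\Big(\frac1{\varepsilon^2}+\frac{\ell}{\mu_{\min}}\Big)\log\frac{SA\ell}\delta
$$

*episodes.*

When there is only one start state, the barrier can be used to build a policy cover in the sense of [1].

**Theorem 4.3.** *Let Assumption 1 hold, and let every episode start at a fixed state $s_\circ$. There is a procedure that calls Algorithm 1 at most $S+1$ times and, with probability at least $1-\delta$, returns an $\varepsilon$-optimal softmax policy after*

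$$
\tilde O\Big(\frac{S^6A^4}{\varepsilon^2}+\frac{S^{11}A^6\log (eH)}\varepsilon\Big)
$$

*episodes.*

**Remark 3.** The improvement over earlier policy gradient bounds is in the horizon. The powers of $S$ and $A$ are far from the $\tilde O(SA/\varepsilon^2)$ leading term of model-based methods [29], and we do not claim that they are tight.

## 5 Proofs of Main Results

### 5.1 Proof of Proposition 3.1

Let $\sigma_u$ be the table after step $u$. The differenced scores at $s$ telescope:

$$
\sum_{t\le u:\,s_t=s}\big(\psi(s,a_t)-\psi(s,a_t^-)\big)=\psi(s,\sigma_u(s))-\psi(s,\sigma(s)).\tag{5.1}
$$

Exchanging the order of summation gives
$$\hat g_s=\sum_ur_u\big(\psi(s,\sigma_u(s))-\psi(s,\sigma(s))\big).$$
This proves the first claim.

Now condition on the history up to $s_t$. The action $a_t^-$ is then determined, $G_t$ has mean $V(s_t)$, and $\psi(s_t,a_t)$ has mean zero. Hence

$$
\mathbb E\sum_{t:\,s_t=s}\psi(s,a_t^-)G_t
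=V(s)\,\mathbb E\sum_{t:\,s_t=s}\big(\psi(s,a_t^-)-\psi(s,a_t)\big)
=-V(s)\,\mathbb E\big[\psi(s,\sigma'(s))-\psi(s,\sigma(s))\big],
$$

where the last step is (5.1) at $u=T$. All sums are absolutely integrable, because $\mathbb ET<\infty$ and $V$ is bounded. Subtracting this identity from the definition of $g_s$ proves the second claim. ∎

### 5.2 Proof of Theorem 3.2

Fix $s$ and put $v_s=\|G\mathbf 1_{E_s}\|_2$. Rewards are nonnegative, so the strong Markov property at the first visit to $s$ gives $\mathbb E[G\mid E_s]\ge V(s)$ when $\mathbb P(E_s)>0$. Jensen's inequality then gives

$$
\mathbb P(E_s)V(s)^2\le v_s^2.\tag{5.2}
$$

Let $\sigma^k$ be the table after episode $k$, and let $\hat g_s^k$ be that episode's estimate. Define

$$
D_k=V(s)\big(\psi(s,\sigma^k(s))-\psi(s,\sigma^{k-1}(s))\big).
$$

The vector $D_k$ vanishes unless episode $k$ visits $s$, so $\|D_k\|_2\le Bv_s$ by (5.2). By Proposition 3.1, the vectors $\hat g_s^k-D_k-g_s$ are martingale differences. Each has $L^2$ norm at most $\|\hat g_s^k-D_k\|_2\le2Bv_s$. Their sum therefore has $L^2$ norm at most $2Bv_s\sqrt n$.

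The sum $\sum_{k\le n}D_k$ telescopes to a vector of length at most $BV(s)$. It vanishes unless some episode visits $s$, which has probability at most $n\mathbb P(E_s)$. By (5.2), its $L^2$ norm is at most $Bv_s\sqrt n$. Consequently

$$
\Big\|\frac1n\sum_{k=1}^n\hat g_s^k-g_s\Big\|_2\le\frac{3Bv_s}{\sqrt n}.
$$

Summing over $s$ gives (3.2). For the softmax policy, different states occupy orthogonal blocks of coordinates and $B^2=2$, which gives (3.3). The bound $G\le1$ has not been used so far. With it, $V\le1$, and the bias at each state is $|\mathbb E\sum_kD_k|/n\le B/n$. ∎

### 5.3 Proof of Theorem 3.3

At $\theta=0$ the actions are independent uniform signs and $\psi(s,a)=a/2$. We use Le Cam's two-point method in the following form. Suppose two MDPs have gradients $\pm\gamma$ and their data laws have Kullback–Leibler (KL) divergence at most $1/3$. By Pinsker's inequality their total variation distance is below $1/2$. Every estimator then has mean squared error at least $\gamma^2/4$ on one of them.

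**Part 1.** Let $m=\lfloor\min\{(S+1)/4,\sqrt H/2\}\rfloor\ge1$. Take a start state and two copies of $\{-m+1,\dots,m-1\}$, labeled $\omega=\pm1$. This uses $4m-1\le S$ states.

At every step the episode is killed with probability $1/H$ and pays nothing. Otherwise it moves as follows.

- From the start state, it goes to position $0$ of copy $\omega$ with probability $(1+\zeta\omega)/2$.
- In copy $\omega$, action $a$ moves the position by $\omega a$.
- On reaching $m$ it ends with reward $1$, and on reaching $-m$ it ends with reward $0$.

Assumption 1 holds. Without killing, the expected length under $\pi_0$ is $1+m^2\le H/2$, so killing occurs with probability at most $1/2$. By symmetry, both copies have the same value at position $0$, and $J(0)\ge1/4$. In particular $Q^{\pi_0}$ does not depend on $\zeta$.

On the event $G=1$ we have $\sum_{t\ge2}a_t=\omega m$, and $a_1$ is independent of $G$. So (2.1) gives $J'(0)=\zeta mJ(0)/2$.

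Compare $\zeta=\pm z$ with $z=1/(3\sqrt n)$. The KL divergence is at most $nz\log\frac{1+z}{1-z}\le3nz^2=1/3$. The mean squared error is therefore at least $m^2/(2304n)$ on one of the two MDPs. Finally, $m^2\ge\min\{H,S^2\}/64$.

**Part 2.** We use a mixed-difference version of Barankin's bound [3]. Put $\eta=2/H$ and $b=1/4$, and take parameters $p\in[0,1]$ and $\beta,\gamma\in\{0,b\}$.

From the start state, the process enters a second state with probability $p$ and otherwise ends with no reward. In the second state, under action $a$ and for each $y=\pm1$, it ends with reward $(1+y)/2$ with probability $\eta(1+\beta a+\gamma y)/2$. Otherwise it stays and pays nothing. Every policy has $\mathbb ET\le1+2H/3\le H$, and

$$
J(\theta)=p\Big(\frac12+\frac{\gamma}{2(1+\beta\tanh(\theta/2))}\Big),\qquad J'(0)=-\frac{p\beta\gamma}4.
$$

Let $\hat g$ be unbiased, and let $Z$ count the episodes that enter the second state. The law of the data given $Z$ does not depend on $p$. The binomial probabilities are linearly independent polynomials in $p$. Hence

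$$
\mathbb E_{\beta,\gamma}[\hat g\mid Z=1]=-\frac{\beta\gamma}{4n}.\tag{5.3}
$$

Put $\kappa=\eta/(1-\eta)$, so that $\kappa\le4/H\le1$. Given $Z=1$, the likelihood ratio of $(\beta,\gamma)$ to $(0,0)$ is

$$
L_{\beta,\gamma}=\Lambda_\beta\,(1+\beta a+\gamma y),\qquad\Lambda_\beta=\prod_t(1-\beta\kappa a_t).
$$

Here $(a,y)$ describes the final step in the second state, and the product runs over the earlier steps in that state. Define

$$
W=L_{b,b}-L_{b,0}-L_{0,b}+L_{0,0}=by(\Lambda_b-1).
$$

By (5.3), $\mathbb E_{0,0}[\hat gW\mid Z=1]=-b^2/(4n)$.

Under $(0,0)$ and given $Z=1$, the product has $k$ factors with probability $\eta(1-\eta)^k$. Thus $\Lambda_b$ has mean $1$ and second moment

$$
\sum_{k\ge0}\eta(1-\eta)^k(1+b^2\kappa^2)^k=\frac1{1-b^2\kappa}.
$$

It follows that $\mathbb E_{0,0}[W^2\mid Z=1]=b^4\kappa/(1-b^2\kappa)\le5b^4/H$. The Cauchy–Schwarz inequality gives
$$\mathbb E_{0,0}[\hat g^2\mid Z=1]\ge \frac{H}{80n^2}.$$
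Now take $p=1/n$ and $\beta=\gamma=0$. Then $\hat g$ has mean zero and $\mathbb P(Z=1)\ge1/e$. Its variance is at least $H/(80en^2)\ge H/(220n^2)$.

**Part 3.** The states are $\pm1$, and the initial state is uniform. At each step one of three things happens.

- With probability $1/H$, the state is overwritten by the action.
- With probability $1/H$, the episode ends with a Bernoulli reward of mean $1/2+\omega s_t/4$, where $\omega=\pm1$ is unknown.
- Otherwise nothing changes.

An overwrite precedes termination with probability $1/2$. Therefore $J(\theta)=1/2+\omega\tanh(\theta/2)/8$ and $J'(0)=\omega/16$.

The law of $T$ and the actions does not depend on $\omega$. Given these, $s_T$ has mean

$$
Y=\sum_{k=1}^{T-1}\kappa(1-\kappa)^{k-1}a_{T-k},\qquad\text{where now }\kappa=\frac1{H-1},
$$

and $\mathbb EY^2\le\kappa\le2/H$. The two Bernoulli laws with means $1/2\pm Y/4$ have KL divergence at most $4Y^2/3$. The total divergence is thus at most $8n/(3H)\le1/3$, and the two-point bound gives the claim. ∎

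### 5.4 Proof of Theorem 3.4

Let $\nu$ be the stationary law, and let $w$ solve the Poisson equation $w+\rho=r_\pi+Pw$. Any two rows of $P^t$ are within total variation distance $2^{-\lfloor t/\tau\rfloor}$, so $\max w-\min w\le2\tau$. Define

$$
\delta_t=r_t-\rho+w(s_{t+1})-w(s_t),\qquad f(s)=\mathbb E[\psi(s_t,a_t)\delta_t\mid s_t=s].
$$

The average-reward policy gradient theorem [17, 23] states that $\nabla\rho=\sum_s\nu(s)f(s)$.

Let $\mathcal F_t$ be the history up to $s_{t+1}$. The vector $e_t-\psi(s_t,a_t)$ is $\mathcal F_{t-1}$-measurable, and $\mathbb E[\delta_t\mid\mathcal F_{t-1}]=0$. Hence $\mathbb E[e_t\delta_t\mid\mathcal F_{t-1}]=f(s_t)$. Put

$$
\Gamma_t=\sum_s\psi(s,\sigma_t(s))\big(w(s_{t+1})-w(s)\big),\qquad\text{so that }|\Gamma_t|\le2\tau SB.
$$

In $\Gamma_{t-1}$ the term $s=s_t$ vanishes, so $\sigma_{t-1}$ may be replaced there by $\sigma_t$. This gives $\Gamma_t-\Gamma_{t-1}=e_t(w(s_{t+1})-w(s_t))$, and therefore

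$$
y_t:=(r_t-\rho)e_t=e_t\delta_t-(\Gamma_t-\Gamma_{t-1}).
$$

With $U_k=\sum_{i<k}P^if$, we obtain

$$
\Big|\mathbb E\Big[\sum_{u=t+1}^{t+k}y_u\,\Big|\,\mathcal F_t\Big]-U_k(s_{t+1})\Big|\le4\tau SB.\tag{5.4}
$$

Since $|y_u|\le SB$ and the initial state is arbitrary, $|U_k(s)|\le(k+4\tau)SB$ for all $s$. Averaging over $\nu$ and letting $k\to\infty$ gives $|\nabla\rho|\le SB$.

For general $k$, split the sum into blocks: $U_k=\sum_iP^{i\tau}U_{k_i}$ with each $k_i\le\tau$. The function $U_{k_i}$ is bounded by $5\tau SB$ and has $\nu$-mean $k_i\nabla\rho$. Hence

$$
|U_k(s)-k\nabla\rho|\le\sum_{i\ge0}2^{-i}\cdot10\tau SB=20\tau SB.
$$

By (5.4), the conditional mean of $\sum_{u=t+1}^N(y_u-\nabla\rho)$ given $\mathcal F_t$ has length at most $24\tau SB$. Expanding the square,

$$
\mathbb E\Big|\sum_{t=1}^N(y_t-\nabla\rho)\Big|^2\le N(2SB)^2+2N\cdot2SB\cdot24\tau SB\le100N\tau S^2B^2.
$$

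The same expansion, with the bound $2\tau$ on the range of $w$, gives $\mathbb E(\bar r-\rho)^2\le5\tau/N$. Finally, $\hat g^{\rm avg}$ differs from $N^{-1}\sum_ty_t$ by at most $SB|\bar r-\rho|$, and $(10+\sqrt5)^2\le150$. ∎

### 5.5 Proof of Theorem 4.1

The next lemma writes a randomized policy as a mixture of deterministic ones. The determinant representation is known, see [18], and is related to the relative perturbation bounds of [20].

For $\sigma:\mathcal S\to\mathcal A$, let $P_\sigma$ be its transition matrix restricted to $\mathcal S$. For a real function $f$ of $\sigma$, define

$$
q_\theta(\sigma)\propto\det(I-P_\sigma)\prod_s\pi_\theta(\sigma(s)|s),\qquad\bar f(\theta)=\sum_\sigma q_\theta(\sigma)f(\sigma).
$$

**Lemma 5.1.** *Under Assumption 1, $q_\theta$ is a positive probability vector, and the following hold.*

1. *$J(\theta)=\sum_\sigma q_\theta(\sigma)J(\sigma)$ and $x_\theta=\sum_\sigma q_\theta(\sigma)x_\sigma$.*
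2. *In the setting of Theorem 4.1, $\|\nabla^2\bar f\|\le L$ whenever $0\le f\le1$.*
3. *For the softmax policy and $f\ge0$, we have $|\nabla\bar f|\le\sqrt{2S}\,\bar f$ and $\|\nabla^2\bar f\|\le2S\bar f$. If $f\not\equiv0$, then also $\|\nabla^2\log\bar f\|\le S/2$.*

Parts 1 and 2 give the smoothness bound. If a function $F$ has Hessian norm at most $L$ on the segment from $\theta$ to $\theta+g/L$, then

$$
F(\theta+g/L)-F(\theta)\ge\frac{\langle\nabla F(\theta),g\rangle}L-\frac{|g|^2}{2L}=\frac{|\nabla F(\theta)|^2-|g-\nabla F(\theta)|^2}{2L}.\tag{5.5}
$$

Apply (5.5) to $J$ at each iterate, and bound the error term by Theorem 3.2, conditionally on the past. Summing over $k$ and using $0\le J\le1$ completes the proof. ∎

### 5.6 Proof of Theorem 4.2

We need two lemmas. The first turns a small gradient into both near-optimality and coverage.

**Lemma 5.2.** *If $|\nabla F_j(\theta)|\le1/2$, then every policy $\pi'$, possibly history-dependent, satisfies*

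$$
\frac{J(\pi')-J(\theta)}{\varepsilon_j}+\frac1{2M}\sum_{s,a}\frac{x_{\pi'}(s,a)}{x_\theta(s,a)}\le1.\tag{5.6}
$$

**Lemma 5.3.** *With probability at least $1-\delta$, every $\tilde g$ computed by Algorithm 1 satisfies $|\tilde g-\nabla F_j(\theta)|\le1/8$.*

Work on the event of Lemma 5.3, and put $\Delta(\theta)=J^*-J(\theta)$. When stage $j$ ends, $|\nabla F_j|\le1/2$. So (5.6) holds at that point, and in particular $\Delta\le\varepsilon_j$. It remains to count the updates.

**Range of the objective.** In stage $0$ we always have $\Delta\le\varepsilon_0$. Also $x_\theta(s,a)\le H$, and the initial policy has $x(s,a)\ge\mu_{\min}/A$. Hence $F_0$ can increase by at most $M(1+\log(HA/\mu_{\min}))$.

Let stage $j\ge1$ start at $\theta^\circ$. For any $\theta$, put

$$
y=\frac{J(\theta^\circ)-J(\theta)}{\varepsilon_j},\qquad\bar u=\frac1M\sum_{s,a}\frac{x_\theta(s,a)}{x_{\theta^\circ}(s,a)}.
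$$

Inequality (5.6) for stage $j-1$ gives $0<\bar u\le2+y$. By Jensen's inequality,

$$
F_j(\theta)-F_j(\theta^\circ)\le M\big(-y+\log(2+y)\big)\le M.
$$

Moreover, $F_j(\theta)\ge F_j(\theta^\circ)$ forces $y\le2$. Since $\Delta(\theta^\circ)\le2\varepsilon_j$, this gives $\Delta(\theta)\le4\varepsilon_j$.

**Progress of an update.** Suppose $\Delta(\theta)\le4\varepsilon_j$. Lemma 5.1(3) applies to $\Delta$, with $f(\sigma)=J^*-J(\sigma)$, and to each $x_\theta(s,a)$. It gives $|\nabla F_j(\theta)|\le5M\sqrt{2S}$, and hence $|\tilde g|\le6M\sqrt{2S}$.

Along the update, $\Delta$ grows by a factor of at most
$$\exp\big(\sqrt{2S}\,|\tilde g|/(20SM)\big)\le e^{0.6}<2.$$
On that segment we therefore have

$$
\|\nabla^2F_j\|\le\frac M{\varepsilon_j}\cdot2S\cdot8\varepsilon_j+\frac{SM}2\le20SM.
$$

An update is made only when $|\tilde g|>3/8$, which implies $|\nabla F_j|>1/4$. By (5.5), it raises $F_j$ by at least
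$$\frac{1/16-1/64}{40SM}\ge\frac1{1000SM}.$$
By induction, $F_j$ increases throughout the stage, and $\Delta\le4\varepsilon_j$ at every iterate.

**Counting.** Stage $0$ makes at most $1000SM^2\ell$ updates, and each later stage makes at most $1000SM^2$. There are $O(\ell)$ stages. Each $\tilde g$ in stage $j$ costs $O(n_j\log(SA\ell/\delta))$ episodes. Summing over the stages, with $\sum_j\varepsilon_j^{-2}=O(\varepsilon^{-2})$, gives both bounds. ∎

### 5.7 Proof of Theorem 4.3

For a set $\mathcal K\ni s_\circ$ of states, a *$\mathcal K$-policy* is a possibly history-dependent policy that acts uniformly outside $\mathcal K$. Let $p_{\mathcal K}(s)$ be the supremum, over $\mathcal K$-policies, of the probability of visiting $s$ from $s_\circ$. It is nondecreasing in $\mathcal K$.

Observe the process only at its visits to $\mathcal K$, and add up the rewards in between. This defines an MDP on $\mathcal K$ that satisfies Assumption 1.

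**Roll-in.** Given a $\mathcal K$-policy $\xi$, generate a start state as follows. With probability $1/2$, start at $s_\circ$. Otherwise pick $s\in\mathcal K$ uniformly, follow $\xi$ until it first visits $s$, and start there. If the episode ends first, it counts as empty. This costs one episode, and the start law $\mu$ satisfies

$$
\mu(s_\circ)\ge\tfrac12,\qquad\mu(s)\ge\mathbb P_\xi(E_s)/(2S)\quad\text{for }s\in\mathcal K.
$$

**Rounds.** Put $\alpha=\varepsilon/(16SM)$. We maintain the invariant

$$
p_{\mathcal K}(s)\ge\alpha/2\quad\text{and}\quad\mathbb P_\xi(E_s)\ge\alpha/(8M)\qquad\text{for all }s\in\mathcal K.\tag{5.7}
$$

It holds initially for $\mathcal K=\{s_\circ\}$ and the uniform policy $\xi$. It allows us to take $\mu_{\min}=\alpha/(16SM)=\varepsilon/(256S^4A^2)$. Each round has three steps.

1. Run Algorithm 1 on the induced MDP with zero rewards and accuracy $1$. Call its output $\pi$.
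2. Replace $\xi$ by the policy that performs the roll-in and then follows $\pi$.
3. Run the new $\xi$ for $\lceil C\log(2S/\delta)/\alpha\rceil$ episodes. Add to $\mathcal K$ every state visited in at least a fraction $\alpha$ of them.

Stop when no state is added, which happens within $S$ rounds. Give each call to Algorithm 1 the confidence parameter $\delta/(2S+2)$. By Chernoff's bound, with probability at least $1-\delta/2$, in every round each added state has $\mathbb P_\xi(E_s)\ge\alpha/2$ and each state left out has $\mathbb P_\xi(E_s)\le2\alpha$. Assume from now on that none of these guarantees fails.

**Coverage.** We claim that after step 2,

$$
\mathbb P_\xi(E_s)\ge p_{\mathcal K}(s)/(4M)\qquad\text{for every }s\in\mathcal S.\tag{5.8}
$$

The visit counts on $\mathcal K$ of any $\mathcal K$-policy $\pi'$ started from $\mu$ satisfy the flow equations of the induced MDP. The proof of Lemma 5.2 uses nothing else about $\pi'$. With zero rewards, (5.6) therefore gives $x_{\pi'}(s,a)\le2Mx_\pi(s,a)$ for $s\in\mathcal K$.

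The expected number of visits to any state is a fixed nonnegative linear combination of these counts. So $x_{\pi'}(s)\le2Mx_\pi(s)$ for every $s\in\mathcal S$.

Fix $s$, and let $k_s$ be the expected number of visits to $s$ under $\pi$ started at $s$. Then $x_\pi(s)=\mathbb P_{\mu,\pi}(E_s)k_s$. Take a $\mathcal K$-policy that visits $s$ from $s_\circ$ with probability $p$. Let $\pi'$ follow it until the first visit to $s$, and follow $\pi$ afterwards. Then $x_{\pi'}(s)\ge pk_s/2$. Dividing by $k_s$ gives $\mathbb P_{\mu,\pi}(E_s)\ge p/(4M)$, which proves (5.8).

Inequality (5.8) preserves (5.7) for the old states, and step 3 ensures it for the new ones.

**Final call.** At the end, (5.8) gives $p_{\mathcal K}(s)\le8M\alpha$ for all $s\notin\mathcal K$. Every policy agrees with a $\mathcal K$-policy until it leaves $\mathcal K$, so it leaves with probability at most $8SM\alpha=\varepsilon/2$. The best $\mathcal K$-policy is therefore $\varepsilon/2$-optimal.

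Run Algorithm 1 once more on the induced MDP, with the true rewards and accuracy $\varepsilon/4$. One policy is optimal from all states of that MDP simultaneously, and $\mu(s_\circ)\ge1/2$. Hence the output loses at most a further $\varepsilon/2$ at $s_\circ$. The episode count follows by summing the bounds of Theorem 4.2 over the calls. ∎

## 6 Proofs of Technical Lemmas

### 6.1 Proof of Lemma 5.1

Every policy terminates, so $P_\sigma$ has spectral radius less than one. Hence $\det(I-tP_\sigma)\ne0$ for $t\in[0,1]$, and by continuity $\det(I-P_\sigma)>0$.

By Cramer's rule, $\det(I-P_\pi)V^\pi(s)$ is the determinant of $I-P_\pi$ with column $s$ replaced by $r_\pi$. In both matrices, row $s'$ is the $\pi(\cdot|s')$-average of the rows for the individual actions. Multilinearity in the rows gives

$$
V^\pi=\frac{\sum_\sigma\det(I-P_\sigma)\prod_s\pi(\sigma(s)|s)\;V^\sigma}{\sum_\sigma\det(I-P_\sigma)\prod_s\pi(\sigma(s)|s)}.
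$$

This holds for every reward function, including the indicator of a pair $(s,a)$. Part 1 follows.

Fix a unit direction $v$. Let $Y(\sigma)$ and $Y_2(\sigma)$ be the first two derivatives of $\sum_s\log\pi_\theta(\sigma(s)|s)$ along $v$. With expectations taken under $q_\theta$,

$$
\bar f'=\mathbb E[f(Y-\mathbb EY)],\qquad\bar f''=\mathbb E\big[(f-\bar f)\big((Y-\mathbb EY)^2+Y_2\big)\big].
$$

The values of $Y$ lie in an interval of length $SB$, so $\operatorname{Var}Y\le S^2B^2/4$. Also $|Y_2|\le SB_2$. This proves part 2.

For the softmax policy, $Y_2$ does not depend on $\sigma$, and $Y$ equals $\sum_sv(s,\sigma(s))$ plus a constant. Its values lie in an interval of length at most $\sqrt2\sum_s|v(s,\cdot)|\le\sqrt{2S}$. Thus $|\bar f'|\le\sqrt{2S}\bar f$, and

$$
|\bar f''|=\big|\mathbb E\big[f\big((Y-\mathbb EY)^2-\operatorname{Var}Y\big)\big]\big|\le2S\bar f.
$$

Finally, $(\log\bar f)''$ is the variance of $Y$ under the law proportional to $fq_\theta$, minus its variance under $q_\theta$. Both variances lie in $[0,S/2]$. ∎

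### 6.2 Proof of Lemma 5.2

Write $x=x_\theta$ and $x'=x_{\pi'}$, and let $r(s,a)$ be the mean reward. Hold the reward $\tilde r=Mr/\varepsilon_j+1/x$ fixed, and let $\tilde V,\tilde Q$ be the value functions of $\pi_\theta$ for it. By the chain rule and (2.1),

$$
\frac{\partial F_j}{\partial\theta(s,a)}=x(s,a)\big(\tilde Q(s,a)-\tilde V(s)\big).
$$

The counts $x'$ satisfy the flow equations $x'(s)=\mu(s)+\sum_{s',a'}x'(s',a')P(s|s',a')$. These imply the performance difference identity [13], which is the equality in

$$
\sum_{s,a}(x'-x)(s,a)\,\tilde r(s,a)=\sum_{s,a}x'(s,a)\big(\tilde Q(s,a)-\tilde V(s)\big)\le\frac12\sum_{s,a}\frac{x'(s,a)}{x(s,a)}.
$$

The inequality holds because each partial derivative is at most $1/2$. The left side equals
$$\frac M{\varepsilon_j}\big(J(\pi')-J(\theta)\big)+\sum_{s,a}\frac{x'(s,a)}{x(s,a)}-M.$$
Rearranging gives (5.6). ∎

### 6.3 Proof of Lemma 5.3

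Condition on the past and consider one candidate. Write $x=x_\theta$, and let $N_s$ be the number of visits to $s$ in an episode. Given $E_s$, it is geometric, so

$$
\mathbb E[N_s^2]/x(s)^2\le2/\mathbb P(E_s)\le2/\mu_{\min}.\tag{6.1}
$$

Let $\zeta=\sum_s|\hat x(s)/x(s)-1|$. Since $x(s)\ge\mu_{\min}$, the truncation in $\hat x$ can only reduce the error. Hence $\mathbb E\zeta\le S\sqrt{2/(n_j\mu_{\min})}$. For large $C_0$, Markov's inequality gives $\zeta\le1/(200A\sqrt S)$ with probability at least $7/8$.

Suppose that this occurs. By Lemma 5.1(3), using $\hat x$ in place of $x$ changes the target gradient by

$$
\Big|A\sum_s\Big(\frac{x(s)}{\hat x(s)}-1\Big)\nabla\log x(s)\Big|\le2\zeta A\sqrt{2S}\le\frac1{48}.
$$

Since $\hat x\ge x/2$, inequality (6.1) bounds the modified return $\tilde G$ by
$$\|\tilde G\|_2\le M/\varepsilon_j+2M\sqrt{2/\mu_{\min}}.$$
By (3.3), the mean squared sampling error is at most $C/C_0$. For large $C_0$, the sampling error is therefore at most $1/48$ with probability at least $7/8$.

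Call a candidate *good* if it lies within $1/24$ of $\nabla F_j$. Each candidate is good with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half of $m$ candidates are good, except with probability $e^{-m/8}\le\delta/(4i^2(j+1)^2)$. These failure probabilities sum to less than $\delta$.

When more than half are good, the ball of radius $1/12$ around any good candidate contains a majority. The selected ball thus has radius at most $1/12$, and it contains a good candidate. Its center is within $1/12+1/24=1/8$ of $\nabla F_j$. ∎

## 7 Conclusion

In a finite MDP, the error of policy gradient estimation need not grow once the horizon exceeds $S^2$. Attaining this requires a small bias and the use of revisited states, and differencing the score against the previous action provides both. The same estimator gives policy gradient methods whose episode complexity is at most logarithmic in the horizon, up to $\log\log H$ factors.

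The estimation rate is tight, while the dependence on $S$ and $A$ in the optimization bounds remains to be improved. Theorem 3.3 also shows that a horizon-free guarantee for large or continuous state spaces must rely on further structure, even when the critic is known exactly.
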